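# On the number of particles in particle Metropolis-Hastings and particle Gibbs sampling for correctly specified ergodic models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study particle Markov chain Monte Carlo when the number of particles $N$ is proportional to the sample size $T$. The model is stationary, ergodic and correctly specified. It has a positive observation density and satisfies an absolute continuity condition that holds whenever the transition density is positive. The filter is standard or fully adapted, with multinomial resampling. No mixing rate, compactness or boundedness is assumed. We show that one constant $\kappa\in[1,\infty]$ governs both main samplers. First, if $\kappa<\infty$ the error in the log likelihood is asymptotically normal with variance $(\kappa-1)T/N$, and if $\kappa=\infty$ it tends to $-\infty$. For the standard filter, the stochastic volatility model is of the first kind and the Poisson log-Gaussian count model is of the second. Second, for finite $\kappa$ the particle Gibbs state update, without backward sampling, is approximated in total variation by an exact update of a random final block of states. Third, under an additional Bernstein-von Mises assumption we find the limit of the stationary particle Gibbs parameter chain. Its inefficiency for linear functionals has a closed form. The choice $N=\kappa T/1.8$ is within 1% of optimal for this limit whenever the exact Gibbs sampler has limiting inefficiency at least 2.

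Keywords: Adapted filtering; Conditional particle filter; Inefficiency; Martingale; Simulated likelihood.

## 1 Introduction

The user of the particle samplers of Andrieu et al. (2010) must choose the number of particles. For particle Metropolis-Hastings, Pitt et al. (2012) recommend making the standard deviation of the simulated log likelihood about 0.92. Their derivation uses a perfect proposal and assumes that the error is Gaussian with constant variance. They argue informally that $N$ should grow linearly in $T$, and they close by asking for corresponding guidance for Gibbs-type schemes. This article determines when the Gaussian assumption and the linear growth are correct, and supplies the guidance for particle Gibbs.

Throughout, the data are generated by the model, which is stationary and ergodic and satisfies the positivity and absolute continuity conditions of Assumption 1. Resampling is multinomial at every step. Let $\kappa-1$ be the mean chi-squared divergence of the smoothing distribution of a state from the distribution that the newly drawn particles approximate.

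Our first result is a dichotomy for $N$ proportional to $T$. If $\kappa<\infty$, the running error in the log likelihood converges to a Brownian motion with drift. In an identifiable family, any fixed number of stationary Metropolis-Hastings iterates then behave as if the error were Gaussian with constant variance, whatever the proposal. If $\kappa=\infty$, the acceptance rate tends to zero for every proposal. Both cases occur in familiar models.

The second result describes the conditional particle filter when $\kappa<\infty$. Up to a vanishing total variation error, it keeps an initial block of states and redraws the remainder exactly. It redraws the whole path with probability close to $e^{-\lambda}$, where
$$\lambda=\kappa T/N=\sigma^2+T/N$$
and $\sigma^2$ is the variance in the first result.

The third result, which needs asymptotically normal posteriors, is the limit of the stationary particle Gibbs parameter chain. For linear functionals of this limit,
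$$\mathrm{IF}-1=(\mathrm{IF}_{\rm Gibbs}-1)\,\frac{e^\lambda-1}{\lambda},$$
where IF denotes inefficiency. This gives a simple rule when $\mathrm{IF}_{\rm Gibbs}\ge2$: the whole path should be redrawn in about one sweep in six.

The closest predecessor of the first result is the lognormal limit theorem of Bérard et al. (2014). It assumes uniformly mixing transitions and uniformly bounded weight ratios, which fail even for the Gaussian autoregression observed with noise. Doucet et al. (2015) and Sherlock et al. (2015) extend the tuning analysis with Gaussian errors to other proposals. Schmon et al. (2021) derive a limiting chain from a central limit assumption on the error. Sherlock (2024) explains why the variance of the log likelihood alone need not control the asymptotic variance of the chain.

For particle Gibbs, Andrieu et al. (2018) and Lindsten et al. (2015) prove minorization bounds that stay positive for $N$ proportional to $T$ under strong mixing. The latter also treat unbounded models, using superlinear $N$. Koskela et al. (2020) study coalescent limits of particle genealogies. Yang et al. (2026) use an exponential approximation to the update rate of the initial state to tune a related sampler, and obtain the target rate $e^{-1}$. Backward sampling scales differently (Lee et al., 2020) and is not considered here. The role of missing information in exact Gibbs sampling goes back to Liu et al. (1994), and Ascolani & Zanella (2024) analyze exact Gibbs samplers through Bernstein-von Mises theorems.

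Our proofs start from the martingale decomposition of Del Moral (2004). The additional idea is that, for data generated by the model, the ratio of the simulated to the true likelihood is also a martingale in time. Comparing the two martingales takes the place of filter stability.

## 2 Particle filters

### 2.1 The model and the algorithms

States and observations take values in standard Borel spaces. Given $(X_{1:t},Y_{1:t-1})$, the observation $Y_t$ has density $p(y|X_t)$. Given $(X_{1:t},Y_{1:t})$, the next state has law $p(dx|X_t,Y_t)$.

**Algorithm 1.** Draw $\xi_1^1,\dots,\xi_1^N$ independently from the law of $X_1$. Given $N$ paths of length $t$ ending in $\xi_t^1,\dots,\xi_t^N$, form $N$ paths of length $t+1$ independently as follows.

1. Select path $i$ with probability proportional to $p(Y_t|\xi_t^i)$.
2. Extend it by a draw from $p(dx|\xi_t^i,Y_t)$.

The simulated likelihood and its ratio to the true likelihood are
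$$\widehat p_N(Y_{1:t})=\prod_{r=1}^t\frac1N\sum_{i=1}^Np(Y_r|\xi_r^i),\qquad L_t=\frac{\widehat p_N(Y_{1:t})}{p(Y_{1:t})},\qquad L_0=1 .$$

Consider an ordinary state space model $(x_t,y_t)$. Taking $(X_t,Y_t)=(x_t,y_t)$ gives the standard filter of Gordon et al. (1993). Taking $(X_t,Y_t)=(x_{t-1},y_t)$ gives the fully adapted filter of Pitt & Shephard (1999). One analysis therefore covers both.

**Algorithm 2** (conditional filter). Given a reference path $x_{1:T}$, run Algorithm 1 with the first path frozen at $x_{1:t}$ for each $t$. Generate the other $N-1$ paths as before. Return a final path, chosen with probability proportional to $p(Y_T|\xi_T^i)$.

Let $\pi$ be the law of $X_{1:T}$ given $Y_{1:T}$. We use two facts from Andrieu et al. (2010). Algorithm 2 leaves $\pi$ invariant. If the reference is drawn from $\pi$, the unlabelled particle system has density $L_T$ with respect to that of Algorithm 1.

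### 2.2 The constant $\kappa$

**Assumption 1.** The data come from the model, and $(X_t,Y_t)_{t\in\mathbb Z}$ is stationary and ergodic. Also $0<p(y|x)<\infty$, and almost surely the law of $Y_{1:\infty}$ given $X_1$ is absolutely continuous with respect to the law of $Y_{1:\infty}$.

In an ordinary state space model with a positive transition density, the last condition holds for both filters, because the conditional laws for different values of $X_1$ are equivalent. Define
$$\alpha_{t,u}=\frac{p(Y_{t:u}|X_t)}{p(Y_{t:u}|Y_{-\infty:t-1})},\qquad \alpha_t=\lim_{u\to\infty}\alpha_{t,u},\qquad \kappa=E\alpha_1. \tag{1}$$
The limit exists, and $\kappa\ge1$, because $1/\alpha_{t,u}$ is a positive martingale in $u$ with mean one. The finite sample counterpart of $\alpha_t$ is the path function
$$a_t(x)=\frac{p(Y_{t:T}|X_t=x_t)}{p(Y_{t:T}|Y_{1:t-1})}. \tag{2}$$
It is the density of the law of $X_{1:t}$ given $Y_{1:T}$ with respect to its law given $Y_{1:t-1}$.

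All limits below are taken as
$$T\to\infty,\qquad T/N\to c\in(0,\infty),$$
and we put $\sigma^2=c(\kappa-1)$ and $\lambda=c\kappa$. Unconditional probabilities and expectations include the randomness of the data.

## 3 The error in the simulated log likelihood

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(i) If $\kappa<\infty$, the conditional law given $Y_{1:T}$ of $(\log L_{\lfloor sT\rfloor})_{0\le s\le1}$ converges weakly, in probability, to the law of $(\sigma B_s-\sigma^2s/2)_{0\le s\le 1}$, where $B$ is a standard Brownian motion.*

*(ii) If $\kappa=\infty$, then $L_T\to0$ in probability, for every $c$.*

We now introduce an unknown parameter.

**Assumption 2.** The true parameter $\theta\in\mathbb R^p$ is drawn from the prior. The model depends measurably on $\theta$ and satisfies Assumption 1 for almost every $\theta$. Distinct parameters give distinct laws of $Y_{1:\infty}$.

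The *idealized chain* is the particle Metropolis-Hastings chain in which every newly simulated log likelihood error is replaced by an independent $\mathcal N(-\sigma^2/2;\sigma^2)$ variable. Here $\sigma$ is evaluated at the true parameter.

**Theorem 2.** *Suppose that Assumption 2 holds. Take any proposals, which may depend on $T$ and on the data, and start the chains in stationarity.*

*(i) Suppose that $\kappa(\theta)<\infty$ almost surely, and fix $n$. Given the data, the total variation distance between the laws of the first $n$ parameter iterates of the actual and idealized chains tends to zero in probability.*

*(ii) If $\kappa(\theta)=\infty$ almost surely, the acceptance rate tends to zero in probability.*

With the posterior as proposal, the idealized chain is the one solved by Pitt et al. (2012). Their optimum therefore corresponds to $N=(\kappa-1)T/0.92^2$.

## 4 Analysis of the particle Gibbs sampling scheme

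### 4.1 The state update

Let $\Gamma$ be the last time at which the path returned by Algorithm 2 passes through the frozen particle, with $\Gamma=0$ if it never does. The returned path $x'$ agrees with the reference up to time $\Gamma$.

The *ideal update* generates $(\Gamma,x')$ differently. Scan $t=T,T-1,\dots,1$, stopping at $t$ with probability $\min\{1,a_t(x)/N\}$. Let $\Gamma$ be the stopping point, or 0 if the scan does not stop. Keep $x_{1:\Gamma}$ and draw the remaining states exactly from $\pi(\cdot|x_{1:\Gamma})$.

**Theorem 3.** *Suppose that Assumption 1 holds and $\kappa<\infty$. Draw the reference from $\pi$. Given the reference and the data, the total variation distance between the laws of $(\Gamma,x')$ under Algorithm 2 and under the ideal update tends to zero in probability. In particular, in probability,*
$$\Pr(\Gamma\le sT\,|\,x,Y_{1:T})\to e^{-\lambda(1-s)},\qquad 0\le s\le1. \tag{3}$$

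### 4.2 The parameter chain

A particle Gibbs sweep applies Algorithm 2 at the current parameter, and then draws the parameter from its conditional law given the new path and the data. We assume that the posterior is asymptotically normal when an initial fraction of the states is also observed.

**Assumption 3.** There are positive definite matrices $I(\theta)\preceq J(\theta)$, measurable in $\theta$, with the following property. For each $s\in[0,1]$ there is a statistic $m_T(s)$ of $\mathcal D_s=(X_{1:\lfloor sT\rfloor},Y_{1:T})$ such that the total variation distance between the law of $\sqrt T\{\theta-m_T(s)\}$ given $\mathcal D_s$ and $\mathcal N(0;I_s^{-1})$ tends to zero in probability. Here $I_s=(1-s)I+sJ$, evaluated at the true parameter.

The matrices $I$ and $J$ are the information per period without and with the states. The form of $I_s$ reflects the factorization of the likelihood of $\mathcal D_s$ into a complete data part and a part with hidden states.

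Put $D=J-I$. The *limit chain* has state $(U,\Lambda)$, where $\Lambda$ is a path on $[0,1]$. It starts from $U\sim\mathcal N(0;I^{-1})$ and
$$d\Lambda(s)=DU\,ds+D^{1/2}dB_s, \tag{4}$$
with $B$ an independent $p$-dimensional Brownian motion. One sweep has three steps.

1. Draw $S\in[0,1]$ with $\Pr(S\le s)=e^{-\lambda(1-s)}$.
2. Keep $\Lambda$ on $[0,S]$, and redraw its increments on $(S,1]$ from (4).
3. Draw a new $U$ from $\mathcal N(J^{-1}\Lambda(1);J^{-1})$.

The value $\lambda=0$ corresponds to the exact Gibbs sampler.

**Theorem 4.** *Suppose that Assumptions 2 and 3 hold and that $\kappa(\theta)<\infty$ almost surely. Let $\theta_0,\theta_1,\dots$ be the stationary particle Gibbs iterates.*

*(i) For fixed $n$, the conditional law given the data of $\big(\sqrt T\{\theta_i-m_T(0)\}\big)_{i\le n}$ converges weakly, in probability, to the law of $(U_i)_{i\le n}$ under the limit chain. The quantities $I$, $J$ and $\lambda$ are evaluated at the true parameter.*

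*(ii) In the limit chain, the inefficiency (integrated autocorrelation time) of $v'U$, for $v\neq0$, is*
$$\mathrm{IF}(\lambda)=1+\beta\,\frac{e^\lambda-1}{\lambda},\qquad \beta=\mathrm{IF}(0)-1=\frac{2v'I^{-1}DI^{-1}v}{v'I^{-1}v}. \tag{5}$$

### 4.3 Computing time

Since $N$ is proportional to $1/\lambda$, we measure the computing time of the limit chain by $\mathrm{CT}(\lambda)=\mathrm{IF}(\lambda)/\lambda$.

**Corollary 1.** *If $\mathrm{IF}(0)\ge2$, then $\mathrm{CT}$ has a unique minimizer, which lies in $(1.59,2]$. The value $\lambda=1.8$ gives a computing time within 1% of the minimum.*

By (3), this rule can be applied without knowing $\kappa$. One adjusts $N$ until the event $\Gamma=0$ has frequency about $e^{-1.8}=0.165$.

The two samplers benefit very differently from adaptation. The recommended $N$ is proportional to $\kappa-1$ for Metropolis-Hastings, but to $\kappa$ for particle Gibbs. With multinomial resampling at every step, the particle Gibbs recommendation never falls below $T/1.8$.

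## 5 Examples

**Proposition 1.** *Let $x_{t+1}=\phi x_t+\sigma_\eta\eta_t$ be a stationary Gaussian autoregression with $|\phi|<1$ and $\sigma_\eta>0$. Assumption 1 holds in each of the following cases.*

*(i) Let $y_t=x_t+\sigma_\varepsilon\varepsilon_t$ with Gaussian noise and $\sigma_\varepsilon>0$. For the standard and fully adapted filters respectively,*
$$\kappa=\frac{\mathrm{Var}(x_t|y_{-\infty:t-1})}{\mathrm{Var}(x_t|y_{-\infty:\infty})},\qquad \kappa=\frac{\mathrm{Var}(x_t|y_{-\infty:t})}{\mathrm{Var}(x_t|y_{-\infty:\infty})}.$$

*(ii) Let $p(y|x)$ be positive and log-concave in $x$, with $\sup_{|x-x'|\le\delta}\int p(y|x)^2/p(y|x')\,dy<\infty$ for some $\delta>0$. Then $\kappa<\infty$ for the standard filter. This includes the stochastic volatility model $y_t\sim\mathcal N(0;e^{x_t})$.*

*(iii) If $y_t$ is Poisson with mean $e^{x_t}$, then $\kappa=\infty$ for the standard filter.*

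Pitt et al. (2012, Section 6.1) use model (i) with $\phi=0.6$, $\sigma_\eta^2=0.64$, $\sigma_\varepsilon^2=2$ and $T=500$. The Kalman recursions give the following values.

| Filter | $\kappa$ | Metropolis-Hastings $N$, theory | $N$ reported by Pitt et al. | Particle Gibbs $N$, theory |
|---|---|---|---|---|
| Standard | 1.572 | 338 | 290 | 437 |
| Fully adapted | 1.101 | 60 | 52 | 306 |

Their figures come from one data set and use stratified resampling, so exact agreement is not expected. The predicted reduction in $N$ from full adaptation is a factor of 5.7, against their 5.6. For particle Gibbs it is only 1.4.

If the state in model (i) has an unknown mean with a Gaussian prior, the posteriors in Assumption 3 are exactly normal. That assumption then holds with $J=(1-\phi)^2/\sigma_\eta^2$ and $I=(J^{-1}+\sigma_\varepsilon^2)^{-1}$.

## 6 Conclusions

Under Assumption 1, finiteness of $\kappa$ is exactly the condition for a number of particles proportional to $T$ to give a nondegenerate likelihood estimate. When it holds, the error is asymptotically Gaussian, and the same constant determines the particle Gibbs update.

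The tuning rules optimize the limit chains. We prove convergence for any fixed number of iterations, but we do not show that the infinite sum of autocorrelations converges as $T\to\infty$. Misspecified models and stratified resampling are also outside the results.

## References

Aldous, D. (1989). Stopping times and tightness. II. *Annals of Probability* **17**, 586–595.

Andrieu, C., Doucet, A., & Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society, Series B* **72**, 269–342.

Andrieu, C., Lee, A., & Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli* **24**, 842–872.

Andrieu, C. & Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics* **37**, 697–725.

Ascolani, F. & Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Annals of Statistics* **52**, 869–894.

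Bérard, J., Del Moral, P., & Doucet, A. (2014). A lognormal central limit theorem for particle approximations of normalizing constants. *Electronic Journal of Probability* **19**, no. 94.

Del Moral, P. (2004). *Feynman-Kac Formulae*. Springer, New York.

Doucet, A., Pitt, M. K., Deligiannidis, G., & Kohn, R. (2015). Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. *Biometrika* **102**, 295–313.

Gordon, N. J., Salmond, D. J., & Smith, A. F. M. (1993). Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proceedings F* **140**, 107–113.

Jacod, J. & Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd edition. Springer, Berlin.

Koskela, J., Jenkins, P. A., Johansen, A. M., & Spanò, D. (2020). Asymptotic genealogies of interacting particle systems with an application to sequential Monte Carlo. *Annals of Statistics* **48**, 560–583.

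Lee, A., Singh, S. S., & Vihola, M. (2020). Coupled conditional backward sampling particle filter. *Annals of Statistics* **48**, 3066–3089.

Lindsten, F., Douc, R., & Moulines, E. (2015). Uniform ergodicity of the particle Gibbs sampler. *Scandinavian Journal of Statistics* **42**, 775–797.

Liu, J. S., Wong, W. H., & Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81**, 27–40.

Pitt, M. K. & Shephard, N. (1999). Filtering via simulation: Auxiliary particle filters. *Journal of the American Statistical Association* **94**, 590–599.

Pitt, M. K., Silva, R. S., Giordani, P., & Kohn, R. (2012). On some properties of Markov chain Monte Carlo simulation methods based on the particle filter. *Journal of Econometrics* **171**, 134–151. Section numbers refer to the version of October 6, 2011.

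Schmon, S. M., Deligiannidis, G., Doucet, A., & Pitt, M. K. (2021). Large-sample asymptotics of the pseudo-marginal method. *Biometrika* **108**, 37–51.

Sherlock, C. (2024). Variance bounds and robust tuning for pseudo-marginal Metropolis-Hastings algorithms. Preprint.

Sherlock, C., Thiery, A. H., Roberts, G. O., & Rosenthal, J. S. (2015). On the efficiency of pseudo-marginal random walk Metropolis algorithms. *Annals of Statistics* **43**, 238–275.

Yang, L., Chapman, L. A. C., & Sherlock, C. (2026). Scalable Bayesian inference for time-discretised Markov jump processes via exchangeable particle Gibbs. arXiv:2611.05232.

## 7 Appendix

### 7.1 Preliminaries

A sequence of processes $(w_t)_{0\le t\le T}$ is *C-tight* if $\max_t|w_t|=O_P(1)$ and $\max_{|t-t'|\le\delta T}|w_t-w_{t'}|$ vanishes in probability as $T\to\infty$ and then $\delta\to0$. We use the following standard facts, for which see Jacod & Shiryaev (2003, in particular I.3.30, VI.4.13 and VIII.3.33).

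* **(M1)** A nonnegative martingale with mean $m$ ever exceeds $K$ with probability at most $m/K$.
* **(M2)** A sum of nonnegative adapted variables is $O_P(1)$, or $o_P(1)$, if the sum of their conditional means is. A martingale started at zero is uniformly $o_P(1)$ if its predictable variance is $o_P(1)$.
* **(M3)** A martingale started at zero is C-tight if its predictable variance is C-tight and its largest increment is $o_P(1)$.
* **(M4)** A martingale started at zero converges to $\sigma B$ if its predictable variance at $\lfloor sT\rfloor$ tends in probability to $\sigma^2s$ for each $s$, and the conditional fourth moments of its increments sum to $o_P(1)$.

Write $X=X_{1:T}$ for the true path. Given the data it has law $\pi$, so $E\pi(F)=EF(X)$.

**Lemma 1.** *Suppose that Assumption 1 holds. Then $\alpha_1<\infty$ almost surely, and $a_t(X)-\alpha_t\to0$ in probability as $\min(t,T-t)\to\infty$. If $\kappa<\infty$, then*
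$$\frac1T\max_{u\le T}\Big|\sum_{t\le u}\{a_t(X)-\kappa\}\Big|\to0\quad\text{in probability.} \tag{6}$$

*Proof.* The law of $Y_{1:\infty}$ given $Y_{-\infty:0}$ is a mixture of its laws given $X_1$, so it is absolutely continuous with respect to the marginal law. Hence $R_u=p(Y_{1:u}|Y_{-\infty:0})/p(Y_{1:u})$ converges almost surely to a limit in $(0,\infty)$. With $R_0=1$,
$$a_t(X)=\alpha_{t,T}R_T/R_{t-1}.$$
By Assumption 1, $a_1(X)$ has a finite limit, so $\alpha_1<\infty$. The second claim follows by stationarity.

Let $P^\circ$ be the law under which $X_1$ and $Y_{1:\infty}$ are independent given $Y_{-\infty:0}$, with their true conditional laws. Then $\alpha_{1,u}$ is the density process of the true law with respect to $P^\circ$. Since $\alpha_1<\infty$, it is closed by the density $\alpha_1$, and $E^\circ\alpha_1^2=\kappa$. If $\kappa<\infty$, it converges in $L^2(P^\circ)$, so
$$E|\alpha_{1,u}-\alpha_1|=E^\circ\big[\alpha_1|\alpha_{1,u}-\alpha_1|\big]\to0 .$$
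Thus $T^{-1}\sum_t|\alpha_{t,T}-\alpha_t|\to0$ in mean. The convergence of $R_u$ and the ergodic theorem for $(\alpha_t)$ now give (6). □

For a function $f$ of the whole path, put $f_t(x)=\pi(f|x_{1:t})$ and $f_0=\pi(f)$. Write $\xi^i$ for the paths present at time $t$. Define measures on whole paths by
$$\nu_0=\pi,\qquad \nu_t(f)=\frac{L_{t-1}}N\sum_{i=1}^N(a_tf_t)(\xi^i),\qquad W_t=\nu_t(1).$$
Then $W_T=L_T$, and $\nu_T/W_T$ is the law of the returned path given the particles.

We treat the algorithms together. Put $j=0$ for Algorithm 1, and $j=1$ for Algorithm 2 with reference $X$. Let $\mathcal H_t$ be generated by $Y_{1:T}$, the particles up to time $t$, and also $X$ if $j=1$. Write $E_t$ for expectation given $\mathcal H_t$. Test functions may be $\mathcal H_0$-measurable.

Let $\Phi_t$ be the conditional law of a path freshly generated at time $t$. By Bayes' rule,
$$\frac{p(Y_{t-1}|x_{t-1})}{p(Y_{t-1}|Y_{1:t-2})}\,p(dx_t|x_{t-1},Y_{t-1})\,a_t(x)=a_{t-1}(x)\,\pi(dx_t|x_{t-1}).$$
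Summing over parents gives the following identity, which also holds for $t=1$:
$$L_{t-1}\Phi_t(a_tf_t)=\nu_{t-1}(f). \tag{7}$$
Consequently,
$$\nu_t(f)=\Big(1-\frac jN\Big)\nu_{t-1}(f)+\frac jNL_{t-1}(a_tf_t)(X)+e_t(f), \tag{8}$$
where $e_t(f)$ is a sum of $N-j$ conditionally independent centred copies of $L_{t-1}(a_tf_t)(\xi)/N$, with $\xi\sim\Phi_t$. When the second moments are finite,
$$E_{t-1}[e_t(f)e_t(h)]=\frac{N-j}{N^2}\big\{L_{t-1}\nu_{t-1}(a_tf_th_t)-\nu_{t-1}(f)\nu_{t-1}(h)\big\}. \tag{9}$$
Note also that $\nu_{t-1}(Ff_t)=\nu_{t-1}(Ff)$ if $F$ depends only on $x_{1:t}$.

For $j=0$, (8) shows that $\nu_t$ is an $\mathcal H_t$-martingale. Let $\mathcal F_t$ be generated by $Y_{1:t}$ and the particles up to time $t$. Given $\mathcal F_t$, the future data have density $p(y_{t+1:T}|Y_{1:t})$. Integrating (2) against this density gives $p(Y_t|x_t)/p(Y_t|Y_{1:t-1})$. Therefore
$$L_t=E[W_t|\mathcal F_t]=E[W_T|\mathcal F_t]\qquad(j=0). \tag{10}$$
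Both $W$ and $L$ are thus nonnegative martingales with mean one, in different filtrations. By (M1), their maxima are $O_P(1)$.

### 7.2 Proof of Theorem 1(i)

Assume $\kappa<\infty$. By (6) there are numbers $\epsilon_T\to0$, with $\epsilon_TT\ge\kappa$, such that
$$G=\Big\{x:\max_{u\le T}\Big|\sum_{t\le u}\{a_t(x)-\kappa\}\Big|\le\epsilon_TT\Big\}$$
satisfies $E\pi(G)\to1$. Put
$$g_t=(1_G)_t,\qquad b_t=a_tg_t,\qquad M_t=\nu_t(G),\qquad A=\frac1N\max_u\Big|\sum_{t\le u}(b_t-\kappa)\Big|.$$
If $g_t(x)>0$, the constraints defining $G$ hold up to time $t$. Hence, on every path,
$$b_t\le3\epsilon_TT,\qquad \sum_tb_t\le(\kappa+\epsilon_T)T. \tag{11}$$
In particular $A$ is bounded. Applying (M1) to $1-g_t(X)$, and then using (6), gives
$$\max_t\{1-g_t(X)\}=o_P(1),\qquad A(X)=o_P(1). \tag{12}$$
If $f$ is bounded and vanishes off $G$, then $f_t^2\le g_t(f^2)_t$, so (9) gives
$$E_{t-1}e_t(f)^2\le L_{t-1}\nu_{t-1}(b_tf^2)/N. \tag{13}$$

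For $K\ge1$, let $\tau$ be the first $t$ with $L_t>K$, or $T$ if there is none. Set $\tau=0$ if $j=1$ and $X\notin G$. Constants $C$ may depend on $K$ but not on $T$.

**Lemma 2.** *Let $j\in\{0,1\}$, and suppose that $\max_tL_t$ and $\max_tW_t$ are $O_P(1)$. Take any sequence of test functions with $0\le f\le1_G$.*

*(i) For every C-tight process $w$,*
$$\max_u\Big|\frac1N\sum_{t\le u}w_{t-1}\nu_{t-1}\big((b_t-\kappa)f\big)\Big|=o_P(1).$$

*(ii) We have $\sum_tE_{t-1}e_t(f)^2=O_P(1)$ and $\sum_tE_{t-1}e_t(f)^4=o_P(1)$, and $\nu_t(f)$ is C-tight.*

*Proof.* Let $F\ge0$ be a bounded test function that does not depend on $X$. By (11),
$$E\Big[\frac{1_G(X)}N\sum_t(a_tF_t)(X)\Big]=\frac1NE\pi\Big(F\sum_tb_t\Big)\le C\,E\pi(F). \tag{14}$$
Together with (8), this gives
$$E\nu_{t\wedge\tau}(F)\le C\,E\pi(F). \tag{15}$$

Fix $u=\lfloor sT\rfloor$, and put $A^{(t)}=N^{-1}\sum_{t<r\le u}(b_r-\kappa)$, so that $|A^{(t)}|\le2A$. Summation by parts gives
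$$\frac1N\sum_{t\le u}\nu_{t-1}\big((b_t-\kappa)f\big)=\pi(A^{(0)}f)+\sum_{t\le u}(\nu_t-\nu_{t-1})(A^{(t)}f).$$
Restrict the last sum to $t\le\tau$ and insert (8). By (14) and (15), the terms other than the $e_t$ have total absolute mean at most $C\,E\pi(A)$. By (13), (15) and (11), the martingale term has second moment at most
$$\frac CN E\pi\Big(A^2\sum_tb_t\Big)\le C\,E\pi(A^2).$$
Both bounds vanish by (12) and bounded convergence. Letting $K\to\infty$ proves (i) for $w=1$ and fixed $s$.

The sum $N^{-1}\sum_{t\le u}\nu_{t-1}(b_tf)$ increases with $u$, and the increments of $N^{-1}\sum_{t\le u}\kappa\nu_{t-1}(f)$ are at most $\kappa\max_tW_t/N$. The convergence is therefore uniform in $u$, and both sums are C-tight with total variation $O_P(1)$. Approximating $w$ by step functions proves (i).

For (ii), put $v_t=L_{t-1}\nu_{t-1}(b_t1_G)/N$. By the preceding paragraph its partial sums are C-tight, so $\sum_tv_t=O_P(1)$ and $\max_tv_t=o_P(1)$. By (11) and (13),
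$$E_{t-1}e_t(f)^2\le v_t,\qquad E_{t-1}e_t(f)^4\le3v_t^2+C\epsilon_T^2L_{t-1}^2v_t .$$
This proves the moment claims. By (M2) and (M3), the partial sums of $e_t(f)$ are C-tight. The remaining increments in (8) are bounded by $\{W_{t-1}+L_{t-1}b_t(X)\}/N$, whose partial sums are C-tight by (12). □

The next lemma shows that the two martingales in (10) are asymptotically the same. Its last step is in the spirit of Aldous (1989).

**Lemma 3.** *For $j=0$, both $\max_t|W_t-M_t|$ and $\max_t|L_t-M_t|$ are $o_P(1)$.*

*Proof.* The first claim follows from (M1), because $W_t-M_t=\nu_t(G^c)$ has vanishing mean.

The time $\tau$ is a stopping time of both filtrations. Put
$$\overline M_t=E[M_\tau|\mathcal F_t]=E[M_{t\wedge\tau}|\mathcal F_t].$$
On $\{t\le\tau\}$, (10) gives $L_t-\overline M_t=E[\nu_\tau(G^c)|\mathcal F_t]$, which is uniformly $o_P(1)$ by (M1). Since $\Pr(\tau<T)\le1/K$, it suffices to prove that $\max_t|M_{t\wedge\tau}-\overline M_t|=o_P(1)$.

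Fix $u=\lfloor sT\rfloor$ with $s>0$. Use primes for the objects defined with sample size $u$ in place of $T$, keeping the same particles. Then $M'_{u\wedge\tau}$ is $\mathcal F_u$-measurable. The increments of $M-M'$ are sums of $N$ centred copies of $L_{t-1}(b_t-b'_t)(\xi)/N$. By (7),
$$E(M_{u\wedge\tau}-M'_{u\wedge\tau})^2\le o(1)+\frac KN\sum_{t\le u}E\pi\Big(\frac{(b_t-b_t')^2}{a_t}\Big).$$
For a function $F$ of $x_{1:t}$, both $\pi(F/a_t)$ and $\pi'(F/a'_t)$ equal its integral under the law of $X_{1:t}$ given $Y_{1:t-1}$. Hence
$$\pi(b_t^2/a_t)\le\pi(b_t),\qquad \pi(b_t'^2/a_t)\le\pi'(b'_t),\qquad \pi(b_tb'_t/a_t)=\pi(g_tb'_t).$$
The last term in the bound is therefore at most
$$\frac KNE\sum_{t\le u}(b_t+b'_t-2g_tb'_t)(X).$$
By (11) and (12), the sums of $b_t(X)$, of $b'_t(X)$ and of $(g_tb'_t)(X)$, each divided by $N$, are bounded and converge in probability to $\kappa cs$. The bound thus vanishes. Since conditional expectation is the best approximation in $L^2$,
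$$E(M_{u\wedge\tau}-\overline M_u)^2\to0. \tag{16}$$
This also holds for $u=0$, because $\pi(G)\to1$.

Take the grid $\lfloor iT/k\rfloor$, $0\le i\le k$, and let $[t]$ be the last grid point not exceeding $t$. Put $\Xi=\max_t|M_{t\wedge\tau}-\overline M_{[t]}|$. By (11), (13) and Doob's inequality, $\max_tM_{t\wedge\tau}$ is bounded in $L^2$. The process $M$ is C-tight by Lemma 2. With (16), these facts give $\lim_k\limsup_TE\Xi=0$. Finally,
$$|\overline M_t-\overline M_{[t]}|=\big|E[M_{t\wedge\tau}-\overline M_{[t]}\,|\,\mathcal F_t]\big|\le E[\Xi|\mathcal F_t].$$
So $\max_t|M_{t\wedge\tau}-\overline M_t|\le\Xi+\max_tE[\Xi|\mathcal F_t]$, and (M1) completes the proof. □

*Proof of Theorem 1(i).* Fix $\delta\in(0,1)$ and let $\rho$ be the first $t$ with $M_t<\delta$. Put $r_t=e_t(1_G)/M_{t-1}$ for $t\le\rho$. For $t>\rho$, let the $r_t$ be independent $\mathcal N(0;(\kappa-1)/N)$ variables. For $t\le\rho$, (9) gives
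$$E_{t-1}r_t^2=\frac1N\Big\{\frac{L_{t-1}\nu_{t-1}(b_t1_G)}{M_{t-1}^2}-1\Big\}.$$
Apply Lemma 2(i) with $w=L/\max(M,\delta)^2$, which is C-tight by Lemma 3. Using Lemma 3 again, we obtain
$$\sum_{t\le u}E_{t-1}r_t^2=(\kappa-1)u/N+o_P(1).$$
The conditional fourth moments sum to $o_P(1)$ by Lemma 2(ii).

Every subsequence has a further subsequence along which these limits hold conditionally on the data, almost surely. Along it, (M4) and a second order expansion of the logarithm show that $\prod_{t\le sT}(1+r_t)$ converges conditionally to $\exp(\sigma B_s-\sigma^2s/2)$.

Up to time $\rho$ this product equals $M_t/M_0$, and $M_0\to1$. The limit is positive and continuous, so $\limsup_T\Pr(\rho\le T)\to0$ as $\delta\to0$. Lemma 3 transfers the limit from $M$ to $L$. □

### 7.3 Proof of Theorem 1(ii)

We first need an inequality. Let $\Omega$ be the average of $N$ independent copies of $\omega\ge0$, with $E\omega=1$. Let $0<b\le N$ and $v=\mathrm{Var}(\omega\wedge b)$. Then
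$$E\sqrt\Omega\le1-v/(12N). \tag{17}$$
To see this, replace $\omega$ by $\omega\wedge b+E(\omega-b)_+$. This is smaller in convex order, so $E\sqrt\Omega$ does not decrease. Now $\Omega$ has mean one, variance $v/N$ and third central moment at most $bv/N^2$. By the Cauchy-Schwarz inequality,
$$(v/N)^2\le E(\sqrt\Omega-1)^2\;E\big[2(\Omega-1)^2(\Omega+1)\big]\le(2-2E\sqrt\Omega)\,6v/N,$$
which proves (17).

Given $\mathcal H_{t-1}$, the ratio $W_t/W_{t-1}$ is such an average, with $\omega=L_{t-1}a_t(\xi)/W_{t-1}$. Take $b=K^2\ell$, where $\ell$ is a continuity point of the law of $\alpha_1$, and let $v_t$ be the corresponding conditional variance. For large $N$, (17) gives
$$E\Big[\sqrt{W_T}\,\exp\Big(\sum_tv_t/(12N)\Big)\Big]\le1. \tag{18}$$

Fix $\epsilon>0$. Let $\mathcal E$ be the event that all $L_t$ and $W_t$ lie in $[1/K,K]$. Both martingales end at $W_T$, so optional stopping gives
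$$\Pr(W_T\ge\epsilon,\ \mathcal E^c)\le2/K+2/(K\epsilon).$$
Put $\bar a_t=a_t1\{a_t\le\ell\}$. On $\mathcal E$, (7) gives $v_t\ge K^{-3}\nu_{t-1}(\bar a_t)-1$.

Let $\kappa_\ell=E[\alpha_1;\alpha_1\le\ell]$, which tends to infinity with $\ell$. By Lemma 1 and the ergodic theorem, $T^{-1}\sum_t\bar a_t(X)\to\kappa_\ell$ in probability. Since $E_0\nu_T=\pi$, the paths with $\sum_t\bar a_t<\kappa_\ell T/2$ have $\nu_T$-mass $o_P(1)$.

For $z>K^3$, let $\chi_t$ be the indicator of $\sum_{r\le t}\nu_{r-1}(\bar a_r)\le zT$. It is $\mathcal H_{t-1}$-measurable, so
$$E\sum_t\chi_t\nu_T(\bar a_t)=E\sum_t\chi_t\nu_{t-1}(\bar a_t)\le zT.$$
Markov's inequality gives $\Pr(\chi_T=1,\ W_T\ge\epsilon)\le4z/(\epsilon\kappa_\ell)+o(1)$. On $\mathcal E\cap\{\chi_T=0\}$ we use (18). Altogether,
$$\limsup_T\Pr(W_T\ge\epsilon)\le\frac2K+\frac2{K\epsilon}+\frac{4z}{\epsilon\kappa_\ell}+\frac{e^{-c(z/K^3-1)/12}}{\sqrt\epsilon}.$$
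Let $\ell$, then $z$, then $K$ tend to infinity. □

### 7.4 Proof of Theorem 2

By ergodicity and identifiability, $\theta$ is almost surely a measurable function of $Y_{1:\infty}$. Every finite measurable function of $\theta$ can therefore be estimated consistently from $Y_{1:T}$. Let $\widehat\sigma$ be such an estimator of $\sigma$.

Consider the Wasserstein-1 distance between the law of $L_T$ given $(\theta,Y_{1:T})$ and the lognormal law with mean one and log variance $\widehat\sigma^2$. Both laws have mean one, so the distance is at most 2, and by Theorem 1(i) it vanishes in probability. Given the data, the true parameter has the posterior law $\Pi$. Hence the posterior average $\Delta$ of this distance has vanishing mean.

We now use a perturbation argument of the kind in Andrieu & Roberts (2009). Couple the two weights $(w,\tilde w)$ optimally for each parameter, and view both chains on the space of $(\theta,w,\tilde w)$. Their invariant laws have densities $w$ and $\tilde w$ with respect to a common measure, so they differ by $\Delta$ in $L^1$.

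Let $q$ be the proposal. Let $a(\theta,\theta^*)$ be the density of $\Pi(d\theta)q(\theta,d\theta^*)$ with respect to a symmetric measure, and put $a^*=a(\theta^*,\theta)$. The stationary densities of accepted moves differ by
$$|\min(aw,a^*w^*)-\min(a\tilde w,a^*\tilde w^*)|\le a|w-\tilde w|+a^*|w^*-\tilde w^*|,$$
and the right side integrates to $2\Delta$. The laws of two consecutive states thus differ by $O(\Delta)$, and those of $n$ consecutive states by $O(n\Delta)$. The same bound lets us replace $\widehat\sigma$ by $\sigma$. This proves (i).

For (ii), put $m(\theta)=E[\sqrt{L_T}|\theta,Y_{1:T}]\le1$. Since $\min(aw,a^*w^*)\le\sqrt{aa^*ww^*}$, the Cauchy-Schwarz inequality bounds the acceptance rate by $\Pi(m^2)$. Its mean is at most $E\sqrt{L_T}$, which vanishes by Theorem 1(ii) because $EL_T=1$. □

### 7.5 Proof of Theorem 3

Under Algorithm 1, $L_T$ has mean one and converges in law to a variable with mean one. It is therefore uniformly integrable. By the density relation in Section 2.1, events concerning the data and the unlabelled particles that are negligible for $j=0$ are also negligible for $j=1$.

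Take $j=1$ from now on. It follows that $L$, $W$ and $1/M$ are uniformly $O_P(1)$, and that $L/M$ and $W/M$ tend uniformly to one in probability. In particular Lemma 2 applies. We work on the event $X\in G$, where $M_t>0$ almost surely.

Take any sequence of test functions $0\le f\le1_G$, which may depend on $X$ and the data. The process $V_t=\nu_t(f)/M_t\in[0,1]$ is C-tight. At step $t$ put $h=f-V_{t-1}1_G$, so that $\nu_{t-1}(h)=0$. By (8),
$$V_t-V_{t-1}=\frac{\nu_t(h)}{M_t}=\frac{i_t+d_t}{1+i'_t+r_t},$$
where
$$i_t=\frac{L_{t-1}}{M_{t-1}}\,\frac{(a_tf_t-V_{t-1}b_t)(X)}N,\qquad i'_t=\frac1N\Big\{\frac{L_{t-1}}{M_{t-1}}b_t(X)-1\Big\},$$
$$d_t=\frac{e_t(h)}{M_{t-1}},\qquad r_t=\frac{e_t(1_G)}{M_{t-1}}.$$
By (11), Lemma 2(ii) and (M2), all four terms are $o_P(1)$ uniformly in $t$, and $\sum_t(|i_t|+|i'_t|+d_t^2+r_t^2)=O_P(1)$. Expanding the denominator gives, uniformly in $u$,
$$V_u=V_0+\sum_{t\le u}(i_t+d_t-d_tr_t)+o_P(1).$$

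By the fourth moment bounds and (M2), we may replace $d_tr_t$ by its conditional mean. By (9) and $\nu_{t-1}(h)=0$, that mean is
$$\frac{N-1}{N^2}\,\frac{L_{t-1}}{M_{t-1}^2}\Big\{\nu_{t-1}\big((b_t-\kappa)f\big)-V_{t-1}\nu_{t-1}\big((b_t-\kappa)1_G\big)\Big\}.$$
Its partial sums are uniformly $o_P(1)$ by Lemma 2(i).

In the partial sums of $i_t$ we may replace $L/M$ by one. By (12) and the C-tightness of $V$, we may also replace $b_t(X)$ by $\kappa$. Thus, uniformly in $u$,
$$V_u=\pi(f)+\sum_{t\le u}\Big\{\frac{(a_tf_t)(X)-\kappa V_{t-1}}N+d_t\Big\}+o_P(1).$$
Solving this linear recursion, with $\gamma=1-\kappa/N$, gives
$$V_T=\gamma^T\pi(f)+\sum_t\gamma^{T-t}\frac{(a_tf_t)(X)}N+\sum_t\gamma^{T-t}d_t+o_P(1). \tag{19}$$

On $G$ we have $\prod_{r>t}(1-a_r/N)=\gamma^{T-t}\{1+o(1)\}$ uniformly in $t$. The first two terms of (19) therefore equal $\overline Pf(X)+o_P(1)$, where $\overline P$ is the kernel of the ideal update.

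Since $|h|\le1_G$, (13) and Lemma 2(i) bound the predictable variance of the third term by $\lambda+o_P(1)$. Stop this martingale just before its predictable variance exceeds $\lambda+1$. The stopped sum has mean zero, is bounded in $L^2$, and equals the original sum with probability tending to one. As $V_T$ and $\overline Pf$ are bounded, we may take expectations in (19).

Also $V_T=\nu_T(f)/W_T+o_P(1)$. Writing $P_N$ for the kernel of Algorithm 2, we conclude that
$$E[P_Nf(X)-\overline Pf(X)]\to0. \tag{20}$$

By invariance, $EP_N(X,G)=E\pi(G)\to1$. Taking $f=1_G$ in (20) gives the same limit for $\overline P$. Hence (20) holds for every sequence with $0\le f\le1$. Since $f$ may depend on $X$ and the data, we can choose it measurably to attain the total variation distance.

To include $\Gamma$, attach an independent uniform mark to each state. This changes neither $a_t$ nor Assumption 1. Under both updates, $\Gamma$ is then almost surely the length of the common initial segment of $x$ and $x'$. Finally, (3) follows from the product estimate after (19). □

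### 7.6 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4(i).* As in Section 7.4, replace $I$, $J$ and $\lambda$ by consistent estimators, so that they are fixed given the data. Approximations of conditional laws below hold in the Prokhorov metric, in probability. Put
$$U=\sqrt T\{\theta-m_T(0)\},\qquad \Lambda_T(s)=I_s\sqrt T\{m_T(s)-m_T(0)\}.$$

*Step 1: Gaussian increments.* For $s<s'$, write
$$\sqrt T\{\theta-m_T(s)\}=Q+\sqrt T\{\theta-m_T(s')\},\qquad Q=\sqrt T\{m_T(s')-m_T(s)\}.$$
By Assumption 3, the last term is $\mathcal N(0;I_{s'}^{-1})$ given $\mathcal D_{s'}$, up to a vanishing total variation error. Dividing characteristic functions shows that $Q$ given $\mathcal D_s$ is asymptotically $\mathcal N(0;I_s^{-1}-I_{s'}^{-1})$.

Up to a vanishing total variation error, conditioning further on $\theta$ multiplies the law of $Q$ by a Gaussian likelihood. This likelihood is positive, bounded and continuous, so the operation is weakly continuous. The law of $Q$ given $(\theta,\mathcal D_s)$ is therefore approximated by its value in the corresponding Gaussian model. That model is (4), in which $U$ given the path up to $s$ is $\mathcal N(I_s^{-1}\Lambda(s);I_s^{-1})$.

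Now fix the grid $s_i=i/k$ and iterate. For each $i$, given $(\theta,\mathcal D_{s_i})$, the later grid increments of $\Lambda_T$ are asymptotically independent $\mathcal N(DU/k;D/k)$ variables. The case $i=0$, together with Assumption 3 at $s=0$, gives the initial law of the limit chain on the grid.

*Step 2: one sweep.* By Theorem 3, integrated over the prior, we may replace Algorithm 2 by the ideal update. Then $(\theta,x',Y_{1:T})$ has the law of $(\theta,X,Y_{1:T})$ up to a vanishing total variation error. The approximations in Step 1 therefore hold for $x'$ at all $k+1$ grid points.

By (3), the grid cell containing $\Gamma/T$ has asymptotically the law of the cell containing $S$, given the past of the chain. Increments in earlier cells are unchanged. Given $\Gamma$ and $x'$ up to the end of this cell, the rest of $x'$ has its exact conditional law. By Step 1, the increments in later cells are asymptotically redrawn from (4). By Assumption 3 at $s=1$, the next value of $U$ is asymptotically $\mathcal N(J^{-1}\Lambda_T(1);J^{-1})$.

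*Step 3: refining the grid.* The actual and limit chains thus follow the same recursion on the grid, except in one cell per sweep. Couple their cell indices and Gaussian innovations. The recursion is affine, and in one sweep it multiplies the sum of the absolute discrepancies by at most a factor that does not depend on $k$. The discrepancy in an exceptional cell is at most the sum of the largest grid increments of the two paths. By stationarity, Step 1 and the continuity of (4), this vanishes in probability as $T\to\infty$ and then $k\to\infty$. □

*Proof of Theorem 4(ii).* Put $p(s)=e^{-\lambda(1-s)}$ and $C_n=E[U_nU_0']$. Define $c_n(s)$ by $E[d\Lambda_n(s)U_0']=c_n(s)\,ds$. Then $C_0=I^{-1}$, $c_0=DC_0$, and
$$c_{n+1}=(1-p)c_n+pDC_n,\qquad C_{n+1}=J^{-1}\int_0^1c_{n+1}(s)\,ds .$$
After diagonalizing $I$ and $J$ simultaneously, these are scalar recursions. For $n\ge1$ they contract $\sup_s|c_n(s)|$ by the factor $1-e^{-\lambda}I/J$. Hence $\bar c=\sum_{n\ge1}c_n$ and $\overline C=\sum_{n\ge1}C_n$ converge.

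Summing the recursions gives $\bar c=DC_0/p+D\overline C$ and $J\overline C=\int_0^1\bar c(s)\,ds$. Therefore
$$\overline C=I^{-1}DI^{-1}\int_0^1\frac{ds}{p(s)}=\frac{e^\lambda-1}\lambda\,I^{-1}DI^{-1}.$$
Since $\mathrm{IF}=1+2v'\overline Cv/v'C_0v$, equation (5) follows. □

*Proof of Corollary 1.* The function $\mathrm{CT}(\lambda)=1/\lambda+\beta(e^\lambda-1)/\lambda^2$ is strictly convex, as its series expansion shows. Its derivative has the sign of $\beta\{(\lambda-2)e^\lambda+2\}-\lambda$. This is negative at $\lambda=1.59$, and is nonnegative at $\lambda=2$ when $\beta\ge1$.

The ratio $\mathrm{CT}(1.8)/\min\mathrm{CT}$ is an affine function of $\beta$ divided by a positive concave one, so it is quasi-convex in $\beta$. It equals $1.0080$ at $\beta=1$ and tends to $1.0093$ as $\beta\to\infty$, to four decimal places. □

### 7.7 Proof of Proposition 1

The models are ergodic and have positive transition and observation densities, so Assumption 1 holds.

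(i) Given the past observations, the state and its smoothed mean are bivariate normal. If their correlation is $\rho$, then $1-\rho^2$ is the ratio of the smoothing variance to the variance given the past. The mean of the density ratio of a bivariate normal law to the product of its marginals, under the joint law, is $1/(1-\rho^2)$.

(ii) Let $\eta$ be the density of $x_t$ given $y_{1:t-1}$, and let $v$ be the stationary variance of the state. By induction, $\eta$ is $(1/v)$-strongly log-concave. This property is preserved by multiplication by a log-concave function and by the autoregressive transition.

Let $q(w|x)$ be the density of $w=(y_t,x_{t+1})$ given $x_t=x$. By hypothesis there is a finite $B_0$ such that $\int q(w|x)^2/q(w|x')\,dw\le B_0$ whenever $|x-x'|\le\delta$. The data processing inequality for the chi-squared divergence gives
$$Ea_t(X)\le E\iint\frac{q(w|x)^2}{\int q(w|x')\eta(x')dx'}\,\eta(x)\,dx\,dw .$$

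Divide the line into consecutive intervals $H_k$ of length $\delta/2$, with the mode of $\eta$ in $H_0$. Put $H_k^*=H_k$ for $|k|\le1$, and otherwise let $H_k^*$ be the adjacent interval nearer the mode. For $x\in H_k$, restrict the integral in the denominator to $H_k^*$ and apply Jensen's inequality to its reciprocal. The double integral is then at most
$$B_0\sum_k\frac{\eta(H_k)}{\eta(H_k^*)}\le B_0\Big\{3+2\sum_{k\ge2}e^{-(k-2)\delta^2/(4v)}\Big\}.$$
This bound does not depend on $t$ or $T$. Lemma 1 and Fatou's lemma give $\kappa<\infty$. For stochastic volatility the hypothesis holds with any $\delta<\log2$.

(iii) Let $\eta$ now be the prediction density given the infinite past. By data processing,
$$\kappa\ge E\alpha_{1,1}=E\sum_{y\ge0}\frac{\int p(y|x)^2\eta(x)dx}{\int p(y|x)\eta(x)dx}.$$
Since $\eta$ is a Gaussian convolution, $|(\log\eta)'(x)|\le C(1+|x|)$ for a finite random $C$. On the window $|x-\log y|\le y^{-1/3}$, the density $\eta$ is therefore constant up to a factor $1+o(1)$ as $y\to\infty$, and is at least $\exp\{-O(\log^2y)\}$. Outside the window, $p(y|x)\le\exp(-y^{1/3}/4)$ for large $y$.

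The $y$th term is thus asymptotically equivalent to
$$\frac{\int p(y|x)^2dx}{\int p(y|x)dx}=\frac12\binom{2y}{y}4^{-y}\sim\frac1{2\sqrt{\pi y}}.$$
The series diverges almost surely, so $\kappa=\infty$. □
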